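# Chain graphs with plates are tractable on average

Claude

*Autonomous unpublished manuscript*

## Abstract

Plates were added to chain graphs in the hope that learning algorithms could be derived mechanically from a diagram. For worst-case data this can be intractable as soon as two plates cross. This paper shows that it is tractable for data generated by the model. For every chain graph with plates on finite-valued variables, with any pattern of hidden and deterministic nodes, a polynomial-time algorithm approximates the likelihood and samples the joint posterior of all hidden variables. With $k$ plates of sizes between $m$ and $n$, the expected relative error of the likelihood and the expected total variation error of the sampler are $O(n^ke^{-cm})$. No identifiability assumption is needed. The algorithm can be compiled from the model, and it extends to Bayesian learning of unknown parameters. Under the bipartite planted clique conjecture, the result fails if either of the two rules on arcs that cross plates is dropped.

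## 1 Introduction

A chain graph with plates describes a statistical problem of any size by one finite diagram. Buntine (1994, 1995) proposed these diagrams as a specification language from which learning algorithms would be produced by general methods, and systems such as BUGS work in this way (Gilks, Thomas, & Spiegelhalter, 1994). With hidden variables, however, the general methods carry no guarantee of efficiency. Gibbs sampling can mix slowly, expectation maximization can stop at a local optimum, and the Bayesian evidence is usually replaced by an asymptotic approximation (Chickering & Heckerman, 1996). For which diagrams does an efficient and accurate algorithm exist?

The worst-case answer is restrictive. Obermeyer et al. (2019) characterize, under the exponential time hypothesis, the plated factor graphs on which exact inference is polynomial in the plate sizes. One factor joining hidden variables in two crossing plates is already an obstruction. Hardness persists when the tables are shared across each plate (Van den Broeck & Davis, 2012; see also Cozman & Mauá, 2018).

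For data drawn from the model, the closest results concern block models, which attach one hidden label to each row and column. There the posterior concentrates on the true labels, up to finitely many symmetries (Celisse, Daudin, & Pierre, 2012; Mariadassou & Matias, 2015). The observed likelihood behaves like the complete likelihood when each dimension is large compared with the logarithm of the other (Brault, Keribin, & Mariadassou, 2020). The labels can also be recovered efficiently (McSherry, 2001; Han, Luo, Wang, & Zhang, 2022). These arguments depend on recovering the hidden variables. A general diagram has hidden variables on pairs and triples of indices as well. Its posterior can have exponentially many modes, with no single hidden variable recoverable.

This paper shows that, on data drawn from the model, *every* finite-valued diagram is tractable, provided the smallest plate exceeds a constant multiple of the logarithm of the largest. Up to a small error, the posterior is a directed network with nodes of bounded size and boundedly many parents, and this network can be found in polynomial time. This is Theorem 2. Theorem 3 shows that the algorithm can be compiled from the model, and Theorem 4 treats unknown parameters.

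Section 2 fixes notation. Section 3 proves a zero-one law for ancestral sets, on which everything else depends. Sections 4 and 5 use it to order the variables so that each posterior conditional becomes local. Sections 6, 7 and 8 cover inference, compilation and learning. Section 9 gives examples, including two that show the limits of the result.

## 2 Chain graphs with plates

A chain graph with plates obeys two rules (Buntine, 1995, Definition 11). A directed arc may enter a plate but may not leave one, and an undirected arc may not cross the boundary of a plate. Each chain component therefore lies in a single set of plates, and its parents lie in subsets of that set.

Number the plates $1,\dots,k$. A *cell* is a vector $e=(e_1,\dots,e_k)$ of non-negative integers, where $e_q=0$ means "outside plate $q$". The *type* of $e$ is $\{q:e_q>0\}$. Write $f\le e$ if $f_q\in\{0,e_q\}$ for all $q$. Let $X_e$ be the tuple of variables that lie in exactly the plates of the type of $e$ and carry the indices $e$. Multiplying the conditional distributions of the chain components within a cell gives an object of the following kind.

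**Definition 1** *A plate model assigns to each cell $e$ a finite-valued variable $X_e$, a conditional probability table $p(x_e\mid x_{<e})$, and an observed value $Y_e$ that is a function of $X_e$. The range, the table and the function depend only on the type of $e$.*

Tables may contain zeros, so deterministic nodes are included.

**Definition 2** *A finite set $F$ of cells is ancestral if $f\le e\in F$ implies $f\in F$. Its distribution is*

$$p(x_F)=\prod_{e\in F}p(x_e\mid x_{<e}). \tag{1}$$

*A configuration on $F$ is a value $x_F$ of positive probability.*

These distributions are consistent and define infinite arrays $X$ and $Y$. Two properties follow from Equation (1).

- The array $X$ is *exchangeable*: its law is unchanged by permuting the positive indices, separately in each plate.
- If ancestral sets $G_1,G_2,\dots$ intersect pairwise in $F$, then $X_{G_1},X_{G_2},\dots$ are independent given $X_F$.

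A data set has plate sizes $N_1,\dots,N_k$, with minimum $m\ge1$ and maximum $n$. Let $T$ be the set of cells with $e_q\le N_q$ for all $q$. The data are $y=Y_T$. The task is to compute $p(y)$ and to sample from $p(x_T\mid y)$.

The model is fixed, and constants may depend on it but never on the plate sizes. A plate whose size is fixed can be expanded into the model, so that it does not count towards $m$. Write $[n]=\{1,\dots,n\}$.

## 3 Equivalent configurations

The first lemma says that the fresh randomness in a cell cannot be seen from cells that are not above it, even with side information. It is a form of the quasirandomness familiar from hypergraph regularity and exchangeability theory (Gowers, 2007; Austin, 2008).

**Lemma 1** *Let $Z_e$ be real random variables such that the array of pairs $(X_e,Z_e)$ is exchangeable. If $G$ and $G\cup\{e\}$ are ancestral and $e\notin G$, then*

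$$P(X_e=a\mid X_G,Z_G)=p(a\mid X_{<e}).$$

*Consequently $X\perp\!\!\!\perp Z_F\mid X_F$ for every ancestral $F$.*

**Proof** Let $S$ be the type of $e$. If $S$ is empty then so is $G$, and there is nothing to prove. Otherwise put $\Delta=1[X_e=a]-p(a\mid X_{<e})$. It suffices to show $E[\Delta V]=0$ when $V$ is a product of indicators, each depending on one pair $(X_f,Z_f)$ with $f\in G$.

No cell of $G$ lies above $e$, so each $f\in G$ has $f_q\ne e_q$ for some $q\in S$. Hence $V=\prod_{q\in S}V_q$, where $V_q$ is an indicator involving no cell with index $e_q$ in plate $q$.

Take a set $I$ of $M$ unused positive integers. For $i\in I^S$, let a superscript $i$ denote the substitution of $i_q$ for $e_q$ in each plate $q\in S$. By exchangeability,

$$E[\Delta V]=E\Big[M^{-|S|}\sum_{i\in I^S}\Delta^i\prod_{q\in S}V_q^i\Big].$$

Given the cells strictly below the cells $e^i$, the $\Delta^i$ are independent, centered and bounded by 1. For fixed weights $b_i\in\{0,1\}$, Hoeffding's inequality therefore gives

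$$P\Big(\Big|M^{-|S|}\sum_i b_i\Delta^i\Big|>\epsilon\Big)\le2\exp(-\epsilon^2M^{|S|}/2).$$

Since $V_q^i$ does not depend on $i_q$, the array $(\prod_qV_q^i)_i$ has at most $2^{|S|M^{|S|-1}}$ possible values. By a union bound, the bounded average inside the expectation tends to zero in probability as $M\to\infty$. So $E[\Delta V]=0$.

For the last claim, add cells to $F$ one at a time. At each step the conditional distribution is unaffected by $Z_F$. □

**Definition 3** *Configurations $x,x'$ on $F$ are equivalent, written $x\sim x'$, if the infinite array $Y$ has the same law given $X_F=x$ as given $X_F=x'$. The class of $x$ is $[x]$.*

**Theorem 1** *For every ancestral $F$, the class $[X_F]$ is almost surely a function of $Y$. Thus two configurations on $F$ give laws of $Y$ that are either equal or mutually singular.*

**Proof** Let $X'$ be a conditionally independent copy of $X$ given $Y$. The pair $(X,X')$ is exchangeable. Each of its two arrays follows the model and has observed part $Y$. For any event $\mathcal E$ determined by $Y$, two applications of Lemma 1 give

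$$P(\mathcal E\mid X_F)=P(\mathcal E\mid X_F,X'_F)=P(\mathcal E\mid X'_F).$$

Every pair of values that $(X_F,X'_F)$ takes with positive probability is therefore an equivalent pair. So $[X_F]$ and $[X'_F]$ are independent given $Y$ and almost surely equal. Their conditional law must be a point mass. □

**Lemma 2** *Let $F\subseteq G$ be ancestral.*

*(a) Equivalent configurations on $G$ have the same observed values, and their restrictions to $F$ are equivalent.*

*(b) If $x\sim x'$ on $F$ and $C$ is a class on $G$, then $P(X_G\in C\mid x)=P(X_G\in C\mid x')$. In particular, $x$ extends to a member of $C$ if and only if $x'$ does.*

**Proof** By Theorem 1, $[X_F]=\phi(Y)$ almost surely for some $\phi$. Given a configuration $z$ on $G$, the variables $\phi(Y)$ and $Y_G$ almost surely equal $[z_F]$ and the observed part of $z$. The conditional law of $Y$ therefore determines both, which proves (a). For (b), the event $X_G\in C$ is almost surely an event about $Y$. □

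Part (b) plays a role like that of strong balance in counting constraint satisfaction (Dyer & Richerby, 2013). There balance is a condition for tractability. Here it holds for every model.

## 4 Witnesses

A member of a class can be built one piece at a time if the permitted extensions are known.

**Definition 4** *Let $F$ and $F\cup Q$ be ancestral, with $Q$ disjoint from $F$. For a configuration $x$ defined at least on $F\cup Q$, the allowed set and its mass are*

$$\mathcal A_x(Q\mid F)=\{u:(x_F,u)\in[x_{F\cup Q}]\},\qquad \rho_x(Q\mid F)=P\big(X_Q\in\mathcal A_x(Q\mid F)\mid x_F\big).$$

By Lemma 2,

$$\rho_x(Q\mid F)=p([x_{F\cup Q}])\,/\,p([x_F]), \tag{2}$$

so the mass depends on $x$ only through $[x_{F\cup Q}]$.

**Lemma 3** *Let $F'\supseteq F$ be ancestral and disjoint from $Q$. Then $\mathcal A_x(Q\mid F')\subseteq\mathcal A_x(Q\mid F)$. Also $\rho_x(Q\mid F')\le\rho_x(Q\mid F)$, with equality exactly when the allowed sets are equal. For fixed $Q$, the masses take finitely many values as $F$ and $x$ vary.*

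**Proof** The inclusion is Lemma 2(a). The law of $X_Q$ is the same given $x_{F'}$ as given $x_F$, and it is positive on both allowed sets. This gives the second claim. That law depends only on the finitely many cells below $Q$, which gives the third. □

An allowed set can depend on arbitrarily many cells of $F$, as Section 9.1 shows. The aim is to find a bounded part of $F$ after which it can shrink no further.

The *support* of a cell is the set of its positive entries, regardless of plate. For $A\subseteq[n]$, let $T(A)$ be the set of cells of $T$ with support contained in $A$. For disjoint $s,A\subseteq[n]$, put

$$Q(s,A)=\{e\in T(s\cup A):\ \text{the support of } e \text{ contains } s\},\qquad R(s,A)=T(s\cup A)\setminus Q(s,A).$$

An ancestral set *avoids* $s$ if none of its cells has support containing $s$. The set $R(s,A)$ is ancestral and avoids $s$. Only the empty set avoids $\emptyset$.

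**Definition 5** *Let $s,B,J\subseteq[n]$ be disjoint, and put $Q=Q(s,B)$ and $R=R(s,B\cup J)$. The set $J$ is a witness for $(s,B)$ at $x$ if*

$$\rho_z(Q\mid F)=\rho_x(Q\mid R)$$

*for every ancestral $F\supseteq R$ that avoids $s$, and every configuration $z$ on $F\cup Q$ with $z_{R\cup Q}\sim x_{R\cup Q}$.*

Here $F$ need not lie in $T$. The set $R\cup Q=R\cup T(s\cup B)$ is ancestral, and being a witness depends on $x$ only through $[x_{R\cup Q}]$.

**Lemma 4** *For every $t$ there are $r\ge1$ and $\gamma>0$ with the following property. Let $|s|\le k$ and $|B|\le t$, and let $J\subseteq[m]$ have size $r$, with $s,B,J$ disjoint. Every configuration on $T(s\cup B)$ extends to one on $T(s\cup B\cup J)$ at which $J$ is a witness. Given $X_{T(s\cup B)}$, the probability that $J$ is a witness at $X$ is at least $\gamma$.*

**Proof** Fix $x$ on $T(s\cup B)$. Consider all ancestral $F\supseteq R(s,B)$ that avoid $s$, and all configurations $z$ on $F\cup Q$ whose restriction to $T(s\cup B)$ is equivalent to $x$. By Lemma 3, some pair $(F,z)$ attains the minimum $\rho^*$ of $\rho_z(Q\mid F)$.

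Up to a renaming of indices applied to all plates at once, there are finitely many triples $(s,T(s\cup B),x)$, whatever the plate sizes. Choose a minimizer for each. Let $r\ge1$ bound the number of indices that any of them uses in any plate.

In each plate $q$, fix the indices in $(s\cup B)\cap[N_q]$ and move the other positive indices of $F$ injectively into $J$. This fixes $T(s\cup B)$ and preserves the mass. It does not enlarge the intersection of any support with $s$. Since $J\subseteq[m]$, we may therefore assume $F\subseteq R$.

By Lemma 2(b) we may also assume that $z$ extends $x$. Extend it to any configuration $x^+$ on $T(s\cup B\cup J)$. If $F'\supseteq R$ avoids $s$ and $z'_{R\cup Q}\sim x^+_{R\cup Q}$, then

$$\rho^*\le\rho_{z'}(Q\mid F')\le\rho_{z'}(Q\mid R)=\rho_{x^+}(Q\mid R)\le\rho_z(Q\mid F)=\rho^*.$$

So $J$ is a witness at $x^+$. Finally, take $\gamma=\beta^{(k+t+r+1)^k}$, where $\beta$ is the smallest positive table entry. □

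## 5 Schedules

The cells must now be ordered so that each piece is preceded by a witness. Fix integers $t_0,\dots,t_{k-1}$, to be chosen in Lemma 7, and put $t_k=0$. Let $r_j,\gamma_j$ be given by Lemma 4 for $t_j$.

A *rotation* of $A\subseteq[n]$ is a list consisting of a cyclic shift of the increasing list of $A\cap[m]$, followed by the rest of $A$ in increasing order.

**Definition 6** *Let $s,A\subseteq[n]$ be disjoint, with $j=|s|\le k$. Put $t=t_j$, $r=r_j$ and $\ell=|A\cap[m]|$. A schedule for $(s,A)$ is a list of triples formed as follows. Choose a rotation $v_1,\dots,v_{|A|}$ and an integer $h\ge1$ with $t+hr\le\ell$. The first triple is $(s,B,J)$, where*

$$B=\{v_1,\dots,v_t\},\qquad J=\{v_{t+(h-1)r+1},\dots,v_{t+hr}\}.$$

*If $j<k$, it is followed by a schedule for $(s\cup\{v_i\},\{v_1,\dots,v_{i-1}\})$ for each $i=t+1,\dots,|A|$ in turn.*

*A schedule is valid at $x$ if, in each of its triples, the third set is a witness at $x$ for the first two. The pair $(s,A)$ is solved at $x$ if it has a schedule valid at $x$.*

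For a schedule with triples $(s_i,B_i,J_i)$, write $Q_i=Q(s_i,B_i)$ and $R_i=R(s_i,B_i\cup J_i)$. These sets have bounded size, and there are $O(n^k)$ of them.

**Lemma 5** *In a schedule for $(s,A)$, the sets $Q_i$ are disjoint and have union $Q(s,A)$. If $F\supseteq R(s,A)$ is ancestral and avoids $s$, then each $F_i=F\cup Q_1\cup\dots\cup Q_{i-1}$ is ancestral, contains $R_i$ and avoids $s_i$.*

**Proof** Use downward induction on $|s|$. The claim about $F_1$ is immediate. If $|s|=k$ there is only one triple, and $Q(s,A)=Q(s,\emptyset)$ because supports have at most $k$ elements.

Otherwise put $A_i=\{v_1,\dots,v_{i-1}\}$. Sorting cells by the last $v_i$ in their support splits $Q(s,A)$ into $Q(s,B)$ and the sets $Q(s\cup\{v_i\},A_i)$ for $i>t$.

When the schedule for $(s\cup\{v_i\},A_i)$ begins, the cells present are

$$F\cup Q(s,A_i)=F\cup T(s\cup A_i).$$

This set is ancestral and avoids $s\cup\{v_i\}$. It also contains $R(s\cup\{v_i\},A_i)$. Indeed, a cell of the latter set lies in $R(s,A)$ if its support does not contain $s$, and lies in $Q(s,A_i)$ otherwise. The induction hypothesis applies. □

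**Lemma 6** *Suppose a schedule for $(\emptyset,[n])$ is valid at a configuration $x$ on $T$. Put $C=[x]$, $C_i=[x_{R_i\cup Q_i}]$ and $\rho_i=\rho_x(Q_i\mid R_i)$. Then*

$$p(C)=\prod_i\rho_i, \tag{3}$$

$$p(z\mid C)=\prod_i\frac{p(z_{Q_i}\mid z_{R_i})\,1[z_{R_i\cup Q_i}\in C_i]}{\rho_i}. \tag{4}$$

*Under $p(\cdot\mid C)$, the $i$th factor of Equation (4) is the conditional distribution of $z_{Q_i}$ given all earlier pieces.*

**Proof** Apply Lemma 5 with $F=\emptyset$. Let $w\in[x_{F_i}]$. By Lemma 2, $w$ extends to some $z\in[x_{F_{i+1}}]$, and then $z_{R_i\cup Q_i}\in C_i$. Since $J_i$ is a witness,

$$\rho_z(Q_i\mid F_i)=\rho_i=\rho_z(Q_i\mid R_i).$$

By Lemma 3 the two allowed sets are equal. Thus $(w,u)\in[x_{F_{i+1}}]$ if and only if $(w_{R_i},u)\in C_i$, and these values $u$ have total conditional probability $\rho_i$.

By induction on $i$, the class $C$ is exactly the set of $z$ with $z_{R_i\cup Q_i}\in C_i$ for all $i$. Equation (2) telescopes to Equation (3). Dividing Equation (1) by it gives Equation (4), whose factors have just been shown to be normalized. □

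Equation (4) is a directed network in which $Q_i$ has parents $R_i$. It remains to show that a valid schedule usually exists. Any one rotation may fail near its start with constant probability. A covering argument, like the one used for the maximal ergodic inequality, shows that all rotations are very unlikely to fail together.

**Lemma 7** *The $t_j$ can be chosen, together with constants $K_j,c_j>0$, so that for $|s|=j$ and $\ell=|A\cap[m]|$,*

$$P\big((s,A)\text{ is not solved at }X\mid X_{T(s)}\big)\le K_j(1+|A|)^{k-j}e^{-c_j\ell}.$$

**Proof** Use downward induction on $j$, conditioning on $X_{T(s)}$ throughout. Bounded values of $\ell$ are absorbed into $K_j$.

Whatever $t_j$ is, the candidates $J$ in one rotation are disjoint. Given $X_{T(s\cup B)}$, the events that they are witnesses are independent. By Lemma 4, the probability that some rotation has no witness is at most

$$\ell(1-\gamma_j)^{\lfloor(\ell-t_j)/r_j\rfloor}. \tag{5}$$

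This settles $j=k$.

Let $j<k$, and write $K=K_{j+1}$ and $c=c_{j+1}$. Choose $t=t_j$ so large that

$$Ki^ke^{-c(i-1)}\le e^{-ci/2}\ \text{ for all }i>t,\qquad \sum_{i>t}e^{-ci/4}\le\tfrac12 .$$

Say that a rotation *fails at* $i>t$ if $(s\cup\{v_i\},\{v_1,\dots,v_{i-1}\})$ is not solved. This event depends only on $X_{T(s\cup\{v_1,\dots,v_i\})}$. By induction it has probability at most $Ki^{k-j-1}e^{-c\min(i-1,\ell)}$. The probability that some rotation fails at some $i>\ell/2$ is therefore at most

$$K\ell|A|^{k-j}e^{-c(\ell/2-1)}. \tag{6}$$

Suppose $(s,A)$ is not solved and neither of the events in (5) and (6) occurs. Then every rotation fails at some $i$ with $t<i\le\ell/2$. Start at the least element of $A\cap[m]$ and take the run of elements up to and including the first failure of that rotation. Restart at the next element, and repeat until the total length exceeds $\ell/2$. The total is then at most $\ell$, so the runs are disjoint.

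For a given sequence of lengths $i_1,\dots,i_b$, the runs are fixed sets and their failures are independent. Summing over sequences bounds the probability of this last case by

$$\sum_{b\ge1}\ \sum_{\substack{i_1,\dots,i_b>t\\ i_1+\dots+i_b>\ell/2}}\ \prod_{a=1}^b e^{-ci_a/2}\ \le\ e^{-c\ell/8}\sum_{b\ge1}\Big(\sum_{i>t}e^{-ci/4}\Big)^b\ \le\ e^{-c\ell/8}.$$

Add this to (5) and (6), and absorb the factors $\ell$ into the exponentials. □

## 6 Inference

Validity of a schedule depends only on classes of bounded configurations. These can be read from the data.

**Lemma 8** *For every $b$ there are constants $K,c>0$ and a rule that, given $D\subseteq[n]$ with $|D|\le b$, guesses $[X_{T(D)}]$ from $Y_T$ in $O(m)$ steps. It errs with probability at most $Ke^{-cm}$.*

**Proof** Inequivalent configurations on $T(D)$ give different laws to some finite part of $Y$. Move indices as in Lemma 4. This gives a constant $r'$ such that, for every $J\subseteq[m]\setminus D$ of size $r'$, distinct classes give distinct conditional laws to $Y_{T(D\cup J)}$. Up to renaming there are finitely many such laws.

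Take $\lfloor(m-b)/r'\rfloor$ disjoint sets $J$. Given $X_{T(D)}$, the corresponding observations are independent and, after renaming $J$, identically distributed. Compare their empirical distribution with fixed, sufficiently close rational approximations to the possible laws, and return the class of the nearest. Hoeffding's inequality gives the bound. Small values of $m$ are absorbed into $K$. □

**Theorem 2** *For every plate model there are constants $K,c>0$ and a deterministic algorithm that, given the plate sizes and data $y$, runs in $O(n^{2k+3})$ steps and has the following properties.*

1. *For every $y$, it either fails or returns a class $C(y)$ of configurations on $T$ that agree with $y$. The class is given in the form of Equations (3) and (4), with $O(n^k)$ factors drawn from a fixed finite list.*
2. *Put $C(y)=\emptyset$ on failure. Then $P\big(X_T\notin C(Y_T)\big)\le Kn^ke^{-cm}$.*

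*Consequently $p(C(y))\le p(y)$ for all $y$, and*

$$E\left[1-\frac{p(C(Y_T))}{p(Y_T)}\right]\le Kn^ke^{-cm}. \tag{7}$$

*When the algorithm does not fail, the quantity in brackets is also the total variation distance between the network (4) and the posterior $p(x_T\mid y)$.*

**Proof** The algorithm has three stages.

First, it searches recursively for a schedule for $(\emptyset,[n])$, trying every rotation and every $h$ in Definition 6. It judges a triple $(s,B,J)$ by using Lemma 8 to guess the class on $T(s\cup B\cup J)$. A finite table says whether $J$ is a witness at that class. If no schedule is found, the algorithm fails.

Second, it builds a configuration $z$ along the schedule. At step $i$ it chooses any $z_{Q_i}$ that puts $z_{R_i\cup Q_i}$ in the restriction of the guessed class. If there is none, it fails.

Third, it checks that $z$ agrees with $y$ and lies in the guessed class for every triple of the schedule. If not, it fails. If so, the schedule is valid at $z$, whether or not the guesses describe $X$. Lemma 6 then gives Equations (3) and (4) for $C(y)=[z]$. By Lemma 2(a), every member of this class agrees with $y$. This proves part 1.

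The search visits at most $(mn)^j$ pairs at depth $j\le k$, and inspects at most $m^2$ triples for each. This gives the running time. It also shows that all guesses concern a family of $O(n^km^{k+2})$ sets that does not depend on the data.

By Lemmas 7 and 8, outside an event of probability $Kn^ke^{-cm}$, all these guesses are correct and $(\emptyset,[n])$ is solved at $X$. The first stage then finds a schedule valid at $X$. By Lemma 6 the second stage produces $z\in[X_T]$, and by Lemma 2(a) the check succeeds. This proves part 2.

Finally, $1-p(C(y))/p(y)=P(X_T\notin C(y)\mid y)$, and the network (4) is the posterior conditioned on $C(y)$. The last two claims follow. □

Once the network is built, each independent sample costs $O(n^k)$ draws from fixed finite distributions. For any $a$, the bound (7) is $O(n^{-a})$ when $m$ is at least a suitable constant multiple of $\log n$. For plates of equal size it is exponentially small.

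## 7 Compiling a model

The finite tables in Theorem 2 were defined through infinite arrays. This section shows how to compute them.

The tool is the Aldous–Hoover theorem (Aldous, 1981; Hoover, 1979; Kallenberg, 2005, Chapter 7). It states that an exchangeable array can be represented in law as $W_e=g(U_{\le e})$, where the $U_e$ are independent uniform variables and the measurable function $g$ depends only on the type of $e$. The theorem is usually stated for cells with all indices positive. To include the other cells, apply it to the tuples $W_{\le e}$. The coordinate $W_f$ is unchanged when indices outside the type of $f$ are replaced, so it is almost surely a function of $U_{\le f}$.

The next lemma is a finite-valued form of the equivalence theorem of Hoover and Kallenberg, found in the same chapter.

**Lemma 9** *Two plate models $p,p'$ give the same law to their observed arrays if and only if there is a plate model on pairs $W_e=(X_e,X'_e)$ such that:*

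1. *each of its conditional distributions has marginals $p(\cdot\mid x_{<e})$ and $p'(\cdot\mid x'_{<e})$; and*
2. *$Y_e=Y'_e$ almost surely for every $e\le(1,\dots,1)$.*

**Proof** In such a model, $X$ and $X'$ follow $p$ and $p'$ by the first condition. The second condition extends to all cells by exchangeability. So the observed laws agree.

Conversely, suppose they agree. Draw $Y$, and then draw $X$ and $X'$ independently from the two posteriors. The array $W=(X,X')$ is exchangeable, so write $W_e=g(U_{\le e})$. Let $\kappa_e(\cdot\mid U_{<e})$ be the law of $W_e$ given $U_{<e}$. By Lemma 1 with $Z=U$, its marginals are almost surely $p(\cdot\mid X_{<e})$ and $p'(\cdot\mid X'_{<e})$.

Generate the variables on the cells $e\le(1,\dots,1)$ in another way. Working upwards, first draw $W_e$ from $\kappa_e$. Then draw $U_e$ from its conditional law given $(U_{<e},W_e)$, as a function of these and a fresh uniform variable $\eta_e$. The joint law is unchanged.

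By Fubini's theorem, the $\eta_e$ can be fixed at values for which the marginal conditions and the equalities $Y_e=Y'_e$ still hold almost surely. Then $U_{<e}$ is a function of $W_{<e}$, so each $\kappa_e$ becomes a finite table. At arguments of probability zero, replace it by the product of the two original tables. These tables define the required model. □

The conditions of Lemma 9 are finitely many polynomial equations and inequalities in the entries of the new tables. For rational $p,p'$ their solvability is decidable, because the first-order theory of the real numbers is decidable (Tarski, 1951).

**Lemma 10** *The statement $x\sim x'$ is an equality between the observed laws of two plate models. Given the allowed set, the statement that $J$ is a witness at $x$ is a finite conjunction of such equalities. Both statements are therefore decidable for rational tables.*

**Proof** Let $M$ bound the indices involved. Group together the cells that become equal when all indices at most $M$ are set to zero. These groups are the cells of a new plate model. Conditioning on a configuration on an ancestral set with indices at most $M$ replaces the corresponding factors of Equation (1) by point masses, and the result is again a plate model. This proves the first claim.

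For the second, use the notation of Definition 5. Let $H$ be the set of all cells whose support does not contain $s$. Membership in $H$ depends only on indices at most $M$, so $(Y,X_H)$ can serve as the observed array of the grouped model. Consider the condition that the law of $(Y,X_H)$ given $(x_R,u)$ is the same for every $u\in\mathcal A_x(Q\mid R)$.

The conditional law of $X_H$ never depends on $u$. So the condition says that $(z_F,u)\sim(z_F,x_Q)$ for all such $u$, all $F\supseteq R$ that avoid $s$, and all configurations $z_F$ extending $x_R$. By Lemma 3, this is the equality of Definition 5 for all $z$ extending $x_{R\cup Q}$. By Lemma 2(b), every $z$ in that definition is equivalent to one of these. □

**Theorem 3** *One program converts any plate model with rational tables into the algorithm of Theorem 2.*

**Proof** By Lemma 10, the extension property of Lemma 4 can be tested for each $r$. The separation of classes in Lemma 8 can be tested for each $r'$. Searches for $r$ and $r'$ therefore terminate. The proofs of Lemmas 4 and 7 give the remaining constants explicitly, and Lemma 10 fills in the finite tables. □

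## 8 Learning

In a learning problem the tables are unknown.

**Definition 7** *A plate family is a plate model whose tables depend on a parameter $\theta\in\Theta$. Here $\Theta\subseteq\mathbb R^d$ is a non-empty open set defined by finitely many polynomial inequalities over $\mathbb Q$. Each table entry is a rational function of $\theta$ over $\mathbb Q$, and is either identically zero or positive throughout $\Theta$.*

This includes free conditional probability tables, tied parameters, positive clique potentials and deterministic nodes.

**Theorem 4** *From any plate family one can compute a polynomial-time algorithm with the following properties. Given the plate sizes and $y$, but not $\theta$, it returns at most $n$ disjoint sets of configurations that agree with $y$. Each set comes with a representation (3), (4) that is valid for all $\theta\in\Theta$. Let $C(y)$ be their union. For almost every $\theta$ there are $K,c>0$ such that*

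$$P_\theta\big(X_T\notin C(Y_T)\big)\le Kn^ke^{-cm}.$$

**Proof** Call $\theta$ *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic. An identity between rational functions over $\mathbb Q$ that holds at one generic point holds throughout $\Theta$.

An equality of observed laws is a countable conjunction of such identities. By Lemma 10, equivalence and the witness property are therefore the same at all generic points. They are also decidable: apply Lemma 9 and Tarski's theorem with a universal quantifier over $\theta\in\Theta$.

A *setting* is a choice of the integers $t_j,r_j,r'$ and of the rational approximations used in Lemma 8. The settings can be enumerated. For any setting, the algorithm of Theorem 2 can be run with generic equivalence and the generic witness test. Its final check ensures that any output is a generic class agreeing with $y$, for which Lemma 6 holds at generic points. Equations (3) and (4), and the normalization of the factors, then hold at all $\theta$.

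Run the first $n$ settings for at most $n^{2k+4}$ steps each, including the time needed to build their tables. The classes returned are equal or disjoint. Remove duplicates by testing a member of one class against the local conditions of another.

For generic $\theta$, the proof of Theorem 2 supplies a setting with the stated error bound. For all sufficiently large $n$, that setting is run to completion. Smaller $n$ are absorbed into $K$. □

**Corollary 1** *Let $\pi$ be any prior with a density on $\Theta$, and draw $\theta$ from $\pi$ and the data from $p_\theta$. Let $m\to\infty$ with $m/\log n\to\infty$. Then*

$$\hat p(y)=\int p_\theta(C(y))\,\pi(d\theta)$$

*is a lower bound on the evidence whose expected relative error tends to zero. Restricting the joint posterior of $(\theta,X_T)$ to $X_T\in C(y)$ changes it by an expected total variation distance tending to zero.*

*Suppose further that the graph is directed, and that each row of each conditional probability table is either fixed and rational or has an independent Dirichlet prior with rational hyperparameters. Then $\hat p(y)$ can be computed exactly in polynomial time. So can the restricted posterior of $\theta$, as a mixture of polynomially many products of Dirichlet distributions.*

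**Proof** Count the distance as 1 when $C(y)$ is empty. As in Theorem 2, both expected errors equal

$$\int P_\theta\big(X_T\notin C(Y_T)\big)\,\pi(d\theta).$$

This tends to zero by Theorem 4 and dominated convergence.

In the directed case, each product (3) is a polynomial in a fixed number of table entries. It has degree $O(n^k)$ and non-negative rational coefficients. It can therefore be expanded in polynomial time. Each monomial times the prior is a rational multiple of a product of Dirichlet densities. □

## 9 Examples

### 9.1 Hidden variables on pairs

Take three plates with indices $i,j,l$, and hidden fair bits $u_{ij}$, $v_{jl}$ and $w_{il}$. Observe $u_{ij}+v_{jl}+w_{il}$ modulo 2, flipped independently with probability $1/4$.

For any bits $a_i,b_j,c_l$, adding $a_i+b_j$, $b_j+c_l$ and $a_i+c_l$ to the three arrays leaves the posterior unchanged. Each mode thus belongs to a family of $2^{N_1+N_2+N_3-1}$ modes, and every hidden bit has a uniform posterior marginal.

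The example also shows why a schedule is needed. The infinite data determine the sum of the $u_{ij}$ around any cycle of pairs $(i,j)$. So the last bit of a long cycle is determined by all the others, although it remains uniform given any proper subset of them. In a poor ordering the posterior conditionals are not local.

Theorem 2 covers this model without being told of its algebra. It equally covers any replacement of the noisy sum by another table.

### 9.2 Worst-case data

The restriction to data from the model cannot be removed. Take two plates. Let $u_i$ be a hidden uniform color among three, and let $v_j$ be a hidden uniform ordered pair of distinct colors. Observe a uniform $a_{ij}\in\{0,1,2\}$. Also observe a bit $b_{ij}$, equal to 1 exactly when $a_{ij}\ne0$ and $u_i$ differs from coordinate $a_{ij}$ of $v_j$.

Given a graph, set $a_{ij}$ to 1 or 2 if vertex $i$ is the first or second endpoint of edge $j$, and to 0 otherwise. Set every $b_{ij}=0$. Then $p(y)$ is a known positive multiple of the number of proper 3-colorings. It is NP-hard to approximate within any factor.

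### 9.3 Arcs that break the rules

Take a row plate and a column plate of size $N$, and an auxiliary plate of size $M=\lceil N^{4/3}\rceil$. For each row $i$ and auxiliary index $j$, let $u_{ij}$ be a hidden uniform sign. Let $c_i$ be a hidden sign with

$$\frac{P(c_i=+1\mid u)}{P(c_i=-1\mid u)}=(5/4)^{\sum_j u_{ij}}.$$

If directed arcs may leave a plate, this is an ordinary logistic node.

It can also be built if undirected arcs may cross a plate. Add hidden signs $w_{ij}$, with a directed arc from $u_{ij}$ and an undirected arc to $c_i$. Give each of these arcs potential 2 when its endpoints agree and 1 otherwise. Summing out $w_{ij}$ gives 5 when $c_i=u_{ij}$ and 4 otherwise, as required.

Make two conditionally independent copies of $c_i$, and *mark* row $i$ if they differ. The conditional probability of this decays exponentially in $|\sum_ju_{ij}|$. By the local central limit theorem, each row is marked independently with probability $\Theta(M^{-1/2})=\Theta(N^{-2/3})$. Mark columns in the same way. Observe an $N\times N$ matrix whose entry is 1 when its row and column are both marked, and is a fair bit otherwise.

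This is a random bipartite graph with a planted biclique whose sides have size $\Theta(N^{1/3})$. A posterior sample has the same joint law with the data as the true configuration, so with high probability it exhibits such a biclique. A polynomial-time sampler with vanishing expected total variation error would therefore find one. The bipartite planted clique conjecture asserts that this is impossible (see Feldman, Grigorescu, Reyzin, Vempala, & Xiao, 2017). Under that conjecture, Theorem 2 needs each of the two rules.

## 10 Conclusion

The two rules for plates are enough to guarantee that, for finite-valued variables and data from the model, inference and Bayesian learning can be compiled from the diagram and run in polynomial time. The exponent for inference depends only on the number of plates.

The constants are computable but may be enormous, so the result does not yet give a practical algorithm. The error bound says nothing about a plate that grows without bound but more slowly than the logarithm of the largest plate. Corollary 1 gives no rate of convergence, and continuous hidden variables inside plates are not treated.

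## References

Aldous, D. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis*, 11.

Austin, T. (2008). On exchangeable random variables and the statistics of large graphs and hypergraphs. *Probability Surveys*, 5.

Brault, V., Keribin, C., & Mariadassou, M. (2020). Consistency and asymptotic normality of latent block model estimators. *Electronic Journal of Statistics*, 14. arXiv:1704.06629.

Buntine, W. (1994). Operations for learning with graphical models. *Journal of Artificial Intelligence Research*, 2.

Buntine, W. (1995). Chain graphs for learning. *Uncertainty in Artificial Intelligence*. arXiv:1302.4933.

Celisse, A., Daudin, J.-J., & Pierre, L. (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electronic Journal of Statistics*, 6.

Chickering, D., & Heckerman, D. (1996). Efficient approximations for the marginal likelihood of incomplete data given a Bayesian network. *Uncertainty in Artificial Intelligence*.

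Cozman, F., & Mauá, D. (2018). The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262.

Dyer, M., & Richerby, D. (2013). An effective dichotomy for the counting constraint satisfaction problem. *SIAM Journal on Computing*, 42.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64.

Gilks, W., Thomas, A., & Spiegelhalter, D. (1994). A language and program for complex Bayesian modelling. *The Statistician*, 43.

Gowers, W. T. (2007). Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics*, 166.

Han, R., Luo, Y., Wang, M., & Zhang, A. (2022). Exact clustering in tensor block model: statistical optimality and computational limit. *Journal of the Royal Statistical Society B*, 84.

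Hoover, D. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles*. Springer.

Mariadassou, M., & Matias, C. (2015). Convergence of the groups posterior distribution in latent or stochastic block models. *Bernoulli*, 21. arXiv:1206.7101.

McSherry, F. (2001). Spectral partitioning of random graphs. *Foundations of Computer Science*.

Obermeyer, F., Bingham, E., Jankowiak, M., Chiu, J., Pradhan, N., Rush, A., & Goodman, N. (2019). Tensor variable elimination for plated factor graphs. *International Conference on Machine Learning*. arXiv:1902.03210.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Van den Broeck, G., & Davis, J. (2012). Conditioning in first-order knowledge compilation and lifted probabilistic inference. *AAAI Conference on Artificial Intelligence*.
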